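# Two-Sided Posterior Covariance Bounds for Linear Inverse Problems via Covariance Inflation and Centered Dropout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Kalman inversion with inflation and projected dropout lets the ensemble mean leave the span of the initial ensemble. The covariance stays in that span and can underestimate posterior variances by an arbitrarily large factor. We ask what the covariance converges to when dropout is allowed to act on it. We replace the projection by its expectation, at no extra cost in forward evaluations, and analyze the discrete iteration with suitably decreasing step sizes. Consider a linear problem in dimension $N$ with positive definite Hessian and posterior covariance $\Sigma$. For $J\ge4$ particles and almost every initial ensemble, the ensemble covariance converges almost surely to a matrix $C$ with

$$
C\prec\Sigma\preceq C+\frac{N+b(J-1)}{J-3}\operatorname{diag}(C),
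$$

where $b$ is the variance of a weighted mask entry. The constant does not depend on the forward map. For fixed $b$ and $1\ll J\ll N$, it is asymptotically the best universal constant for covariances of rank $J-1$. With two or three particles and $N\ge5$, the iteration satisfies no such bound. The proof identifies the averaged dynamics as a gradient flow, in factored variables, of a strictly convex function of the covariance.

## 1 Introduction

Ensemble Kalman inversion (EKI) [1] minimizes a weighted least-squares objective

$$
\Phi_R(\theta)=\tfrac12\big\|\Sigma_\nu^{-1/2}(x-\mathcal F(\theta))\big\|^2,\qquad \theta\in\mathbb R^N, \tag{1}
$$

by evaluating the forward map $\mathcal F$ on $J$ particles. Its updates preserve the affine span of the initial particles, which is a severe restriction when $J\ll N$.

Che, Huang, Mao and Wang [2] combine multiplicative inflation with a projected dropout correction. For linear problems, and under a coordinate-coverage condition, their mean converges exponentially to the minimum of (1) in expected objective value. Their covariance is unaffected by dropout. If the Hessian $H$ is positive definite and the columns of $Q$ are an orthonormal basis of the initial anomaly space, it converges to

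$$
C_Q=Q(Q^THQ)^{-1}Q^T. \tag{2}
$$

This is a lower bound for the posterior covariance $\Sigma=H^{-1}$, but it does not reveal how much uncertainty is missing. The missing part can be arbitrarily large (Section 5.1).

What would the covariance converge to if dropout were allowed to move it as well? Its rank would still be at most $J-1$, so one might expect only a different underestimate. We show that inflation and dropout together select a subspace from which an *upper* bound on the entire posterior covariance can be read off.

### 1.1 Contributions

All results concern linear problems with $H\succ0$ and the decreasing step sizes (5). They describe the limit of the iteration and give no finite-time rate for the covariance.

1. We replace the dropout projection by its expectation. The averaged anomaly dynamics then become a gradient flow of
$$
-b\log\det(\Sigma-C)-\sum_i\log C_{ii}.
$$
From almost every initial ensemble, the random discrete iteration converges almost surely to a second-order critical point of this potential.

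2. For $J\ge4$, the limit satisfies $C\prec\Sigma\preceq C+\tau\operatorname{diag}(C)$. The number $\tau$ is computable from the ensemble and is at most $(N+b(J-1))/(J-3)$. In the geometric mean of its marginal variances, $C$ matches the best choice of (2) with $J-2$ particles, up to the factor $1+b(J-1)/N$.

3. For $J\le N$, no covariance of rank $J-1$ can guarantee a constant below $N/(J-1)$. For $J\le3$ and $N\ge5$, the iteration admits no constant that is independent of $H$.

### 1.2 Literature Review

#### 1.2.1 Ensemble methods beyond the initial subspace

The inflated dynamics used in [2] recover $\Sigma$ when the ensemble has full rank [3]. Dropout was introduced into ensemble methods by Pidstrigach and Reich [4] and analyzed by Liu, Reich and Tong [5]. The latter observe that masking adds a multiple of $\operatorname{diag}(C)$ to the expected covariance, and they use separate steps for the mean and the anomalies. We use both ideas. Their anomalies stay in the initial subspace and collapse. In [5, Remark 2.1] they mention applying dropout to the anomalies, but leave that variant unanalyzed. Localization [6] and added noise [7] also remove the subspace restriction, with guarantees aimed at optimization.

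Our square-root update on an augmented ensemble is of the gain-form type [8]. Error bounds for ensemble covariances are known under small effective dimension or approximate sparsity [9]. Low-rank plus diagonal approximations of Riccati equations are constructed in [10]. We know of no earlier result in which an ensemble of fixed size bounds an arbitrary Gaussian posterior covariance from both sides with a universal constant.

#### 1.2.2 Low-rank optimization and stochastic approximation

Optimizing over a factor $Z$ of $C=ZZ^T$ is the Burer–Monteiro approach [11]. Montanari [12] and Mei, Misiakiewicz, Montanari and Oliveira [13] proved that local optima of the factored MaxCut relaxation are nearly optimal. We borrow their idea of averaging the second-order condition over the columns of the factor. Our threshold in $J$ parallels the difference between consensus on the circle and on higher-dimensional spheres [14]. The sum of logarithms of projected variances is the Nash social welfare objective of fair principal component analysis [15]. Here it arises from the Kalman update without being imposed.

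The convergence proof adapts the ODE method [16], Łojasiewicz arguments for stochastic approximation [17], and saddle avoidance for generic initial data [18]. These steps are proved below.

### 1.3 Organization

Section 2 fixes the setting and Section 3 defines the method. Section 4 treats first the averaged dynamics and then the discrete iteration. Section 5 gives the sharpness examples, and Section 6 concludes.

## 2 Inverse Problem and Posterior Covariance

A Gaussian prior can be included in (1) by appending $\theta$ to the forward map, the prior mean to $x$, and the prior covariance to $\Sigma_\nu$. For a linear map $\mathcal F(\theta)=F\theta$, we assume

$$
H:=F^T\Sigma_\nu^{-1}F\succ0,
$$

which always holds after this augmentation. The posterior is $\mathcal N(m^*,\Sigma)$, where $m^*$ minimizes $\Phi_R$ and $\Sigma=H^{-1}$.

We write $\operatorname{diag}(C)$ for the diagonal part of $C$. An enclosure $C\preceq\Sigma\preceq C+\tau\operatorname{diag}(C)$ bounds the posterior variance of every linear quantity of interest:

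$$
\ell^TC\ell\le\operatorname{Var}(\ell^T\theta)\le\ell^TC\ell+\tau\sum_i\ell_i^2C_{ii}.
$$

Both sides can be computed from the ensemble and $\tau$.

Throughout, $r=J-1$. For vectors and matrices, $|\cdot|$ is the Euclidean or Frobenius norm. For matrices, $\|\cdot\|$ is the operator norm.

## 3 Inflated Ensemble Kalman Inversion with Centered Dropout

Let $m_n$ be the ensemble mean, and let $Z_n$ have columns $(\theta_n^j-m_n)/\sqrt{J-1}$. Inflation with step $\delta_n\in(0,1)$ gives $\widehat Z=(1-\delta_n)^{-1/2}Z_n$. Draw a fresh diagonal mask $R_n$ with independent Bernoulli$(\lambda)$ entries, $0<\lambda<1$, and put $\widetilde Z=R_n\widehat Z$. A zero mask is allowed. Let $\widehat Y$ and $\widetilde Y$ be the normalized output anomalies of the inflated and masked ensembles, both ensembles having mean $m_n$.

Given a weight $\omega>0$ and a $J\times J$ matrix $L$, form

$$
Z^{\rm aug}=\big[\widehat Z,\ \omega(\widetilde Z-\widehat ZL)\big],\qquad
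Y^{\rm aug}=\big[\widehat Y,\ \omega(\widetilde Y-\widehat YL)\big].
$$

Apply the symmetric square-root analysis and keep the first block:

$$
Z_{n+1}=Z^{\rm aug}\,T\begin{bmatrix}I\\0\end{bmatrix},\qquad
T=\big(I+\delta_n(Y^{\rm aug})^T\Sigma_\nu^{-1}Y^{\rm aug}\big)^{-1/2}. \tag{3}
$$

Update the mean with its own step $\eta_n$:

$$
m_{n+1}=m_n+Z^{\rm aug}(Y^{\rm aug})^T\big(Y^{\rm aug}(Y^{\rm aug})^T+\eta_n^{-1}\Sigma_\nu\big)^{-1}\big(x-\mathcal F(m_n)\big). \tag{4}
$$

In [2], $\omega=1$ and $L$ is chosen to make the two output blocks orthogonal in the noise metric. Then $T$ is block diagonal, so (3) ignores the dropout block and reproduces the covariance update of [2]. For linear problems that choice satisfies $\mathbb E[\widehat ZL]=\lambda\widehat Z$. We take instead

$$
L=\lambda I,
$$

and call the result *centered dropout*. The parameters are

$$
b:=\omega^2\lambda(1-\lambda),\qquad \delta_n=(n+a)^{-\alpha},\qquad a\ge2,\quad \tfrac23<\alpha<1. \tag{5}
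$$

The mean step is either $\eta_n=\delta_n$ or a constant $\eta_n=\Delta\tau>0$. With $\omega=1$ and $\lambda=1/2$, we have $b=1/4$.

**Algorithm 1 (Inflated centered-dropout EKI).** For $n=0,1,\dots$:

1. Inflate the anomalies and draw $R_n$.
2. Evaluate $\mathcal F$ on the inflated ensemble, the masked ensemble and $m_n$.
3. Form the augmented anomalies with $L=\lambda I$.
4. Apply (3) and (4).

Each iteration uses $2J+1$ parallel forward evaluations, as in [2].

## 4 Theoretical Analysis

From now on the forward map is linear. Update (3) preserves the zero sum of the columns, and it keeps its form when the rows of $Z_n$ are written in an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^J$. We therefore regard $Z_n$ as an element of $\mathbb R^{N\times r}$. For such a matrix $Z$, with rows $z_i$, write

$$
C=ZZ^T,\qquad D=\operatorname{diag}(C),\qquad d_i=|z_i|^2,\qquad G=Z^THZ.
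$$

The matrix $S=\omega(R-\lambda I)$ has independent diagonal entries $s_i$ with mean zero and variance $b$. With $W=[\widehat Z,S\widehat Z]$ and $T=(I+\delta W^THW)^{-1/2}$, update (3) is the map

$$
\Psi_{\delta,R}(Z)=\widehat ZT_{11}+S\widehat ZT_{21}.
$$

It multiplies each row by an $r\times r$ matrix. Expanding $T$ gives

$$
\Psi_{\delta,R}(Z)_i=z_i\Big(I+\frac\delta2\big[I-G-s_iZ^TSHZ\big]+O(\delta^2)\Big). \tag{6}
$$

The remainder and its derivative in $Z$ are uniformly $O(\delta^2)$ on bounded sets for $\delta\le2^{-2/3}$. Since $\mathbb E[s_iZ^TSHZ]=b\,z_i^T(HZ)_i$, the averaged dynamics are

$$
\dot Z=f(Z):=\tfrac12\big(I-(C+bD)H\big)Z. \tag{7}
$$

### 4.1 Averaged Dynamics

On the bounded open set $\mathcal D=\{Z:G\prec I,\ d_i>0\text{ for all }i\}$, define

$$
V(Z)=-b\log\det(I-G)-\sum_{i=1}^N\log d_i .
$$

This function is real analytic and tends to infinity at the boundary, so its sublevel sets are compact. It is invariant under $Z\mapsto ZO$ for orthogonal $O$. A point $Z\in\mathcal D$ is *second-order critical* if $\nabla V(Z)=0$ and $\nabla^2V(Z)\succeq0$.

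Let $\rho_1\ge\dots\ge\rho_r\ge0$ be the eigenvalues of $Z^TD^{-1}Z$. Apart from zeros, they are the eigenvalues of the ensemble correlation matrix, and they sum to $N$. For $r\ge3$, set

$$
\tau(Z):=\min_{3\le s\le r}\ \frac1{s-2}\sum_{k=r-s+1}^r(b+\rho_k),\qquad\text{so that}\qquad b<\tau(Z)\le\frac{N+br}{r-2}. \tag{8}
$$

**Theorem 1 (Equilibria of the averaged dynamics).** Let $H\succ0$ and $b>0$.

**(i) Gradient structure.** On $\mathcal D$,

$$
f(Z)=-\tfrac14\,D\,\nabla V(Z)\,(I-G). \tag{9}
$$

For the remaining statements, let $r\ge3$ and let $Z$ be second-order critical.

**(ii) Posterior enclosure.**

$$
C\prec\Sigma\preceq C+\tau(Z)\operatorname{diag}(C). \tag{10}
$$

**(iii) Comparison with every smaller ensemble.** If $0\preceq C'\preceq\Sigma$ and $\operatorname{rank}C'\le r-2$, then

$$
\Big(\prod_{i=1}^N\frac{C'_{ii}}{C_{ii}}\Big)^{1/N}\le\frac1N\sum_{i=1}^N\frac{C'_{ii}}{C_{ii}}\le1+\frac{br}N .
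$$

**(iv) Nearly low-rank posteriors.** Suppose that $\Sigma\preceq C'+\varepsilon\operatorname{diag}(\Sigma)$ for some $C'\succeq0$ of rank at most $r-3$ and some $0\le\varepsilon<1/3$. Then (10) holds with $\tau(Z)$ replaced by $\max\{b,\,3\varepsilon/(1-3\varepsilon)\}$.

**Remark 1 (Interpretation).** By (ii), every coordinate receives at least the fraction $1/(1+\tau)$ of its posterior variance. In (iii), $C'$ may be the limit (2) for any subspace of dimension $r-2$, even one chosen with full knowledge of $\Sigma$. By (iv), all marginal variances have small relative error when $b$ and $\varepsilon$ are small.

*Proof.* For (i), differentiation gives

$$
\nabla V=2bHZ(I-G)^{-1}-2D^{-1}Z .
$$

Hence $-\frac14D\nabla V(I-G)=\frac12(Z-ZG-bDHZ)$. This equals $f(Z)$ because $ZG=CHZ$.

For (ii), the inequality $C\prec\Sigma$ is equivalent to $G\prec I$. For the upper bound, rotate the columns so that $G=\operatorname{diag}(g_1,\dots,g_r)$ with $g_1\ge\dots\ge g_r$, and call them $y_1,\dots,y_r$. The condition $\nabla V=0$ reads

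$$
D^{-1}y_k=\mu_kHy_k,\qquad \mu_k:=\frac b{1-g_k}.
$$

Put $M=D^{-1/2}\Sigma D^{-1/2}$ and $v_k=D^{-1/2}y_k$. Then $Mv_k=\mu_kv_k$ and $v_j^Tv_k=\mu_kG_{jk}$. Thus the $v_k$ are orthogonal, and

$$
|v_k|^2=\mu_kg_k=\rho_k,\qquad \mu_k=b+\rho_k,\qquad \sum_k\mu_k=N+br. \tag{11}
$$

Let $\mathcal V$ be their span. The matrix

$$
D^{-1/2}(\Sigma-C)D^{-1/2}=M-\sum_kv_kv_k^T
$$

acts as $bI$ on $\mathcal V$ and as $M$ on $\mathcal V^\perp$. Let $\sigma$ be the largest eigenvalue of $M$ on $\mathcal V^\perp$, with $\sigma=0$ if that space is trivial. We obtain

$$
\Sigma\preceq C+\max\{b,\sigma\}D. \tag{12}
$$

We now bound $\sigma$ by the second-order condition. Suppose $\sigma>0$, take a corresponding unit eigenvector $v\in\mathcal V^\perp$, and put $u=D^{1/2}v$. Then $Hu=\sigma^{-1}D^{-1}u$, so

$$
u^THu=\sigma^{-1},\qquad Z^THu=0,\qquad \sum_iu_i^2/d_i=1 .
$$

Replace the column $y_k$ by $y_k+tu$. In $G$, only $g_k$ changes, to $g_k+t^2/\sigma$. Each $d_i$ changes to $d_i+2tu_iZ_{ik}+t^2u_i^2$. The coefficient of $t^2$ in $V$ is therefore

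$$
\frac{\mu_k}\sigma-1+2\pi_k\ge0,\qquad \pi_k:=\sum_i\frac{u_i^2}{d_i}\,\frac{Z_{ik}^2}{d_i}. \tag{13}
$$

Since $\sum_kZ_{ik}^2=d_i$, the nonnegative numbers $\pi_k$ sum to one. Consequently

$$
\sum_{k=1}^r(\sigma-\mu_k)_+\le2\sigma, \tag{14}
$$

which also holds when $\sigma=0$. Keeping the last $s$ indices gives $(s-2)\sigma\le\sum_{k>r-s}\mu_k$. Hence $\sigma\le\tau(Z)$, and (12) proves (10).

For (iii), the matrix $D^{-1/2}C'D^{-1/2}\preceq M$ has rank at most $r-2$. Its trace is therefore bounded by a sum of at most $r-2$ eigenvalues of $M$. The eigenvalues of $M$ above $\sigma$ occur among the $\mu_k$, with multiplicity. By (11) and (14),

$$
\begin{aligned}
\sum_i\frac{C'_{ii}}{d_i}
&\le(r-2)\sigma+\sum_k(\mu_k-\sigma)_+\\
&=\sum_k\mu_k-2\sigma+\sum_k(\sigma-\mu_k)_+\ \le\ N+br .
\end{aligned}
$$

The remaining inequality is the arithmetic–geometric mean inequality.

For (iv), we may assume $\sigma>b$ by (12). A zero column would have $\mu_k=b$ and $\pi_k=0$, contradicting (13). So $\mu_1,\dots,\mu_r$ are eigenvalues of $M$ with orthogonal eigenvectors, and $\mu_{r-2}\le\lambda_{r-2}(M)$, the $(r-2)$-th largest eigenvalue.

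By (12), $\operatorname{diag}(\Sigma)\preceq(1+\sigma)D$. The hypothesis and Weyl's inequality then give $\lambda_{r-2}(M)\le\varepsilon(1+\sigma)$. Taking $s=3$ above,

$$
\sigma\le\mu_{r-2}+\mu_{r-1}+\mu_r\le3\varepsilon(1+\sigma).
$$

Solving for $\sigma$ and using (12) completes the proof. ∎

**Remark 2 (The underlying convex problem).** Up to a constant, $V=-b\log\det(\Sigma-C)-\sum_i\log C_{ii}$, which is strictly convex in $C$. Thus (7) is a Burer–Monteiro flow.

If $r\ge N$, then at a second-order critical point either $\mathcal V=\mathbb R^N$ or some $y_k$ vanishes. In both cases $\sigma\le b$. The gradient in $C$, namely $b(\Sigma-C)^{-1}-D^{-1}$, is then positive semidefinite and annihilates $Z$. Hence $C$ is the unique minimizer of this convex function over $0\preceq C\prec\Sigma$.

### 4.2 The Discrete Iteration

Let $t_n=\sum_{j<n}\delta_j$ denote artificial time.

**Theorem 2 (Inflated centered-dropout EKI in the linear case).** Let $H\succ0$ and $J\ge2$, and choose the parameters as in (5). For Lebesgue-almost every initial ensemble, the following statements hold almost surely over the masks.

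**(i) Anomaly convergence.** The sequence $Z_n$ converges to a second-order critical point $Z_\infty\in\mathcal D$.

**(ii) Posterior enclosure.** If $J\ge4$, then $C_\infty=Z_\infty Z_\infty^T$ satisfies Theorem 1(ii)–(iv). In particular,

$$
C_\infty\prec\Sigma\preceq C_\infty+\frac{N+b(J-1)}{J-3}\operatorname{diag}(C_\infty).
$$

**(iii) Mean convergence.** Let $J\ge4$. If $\eta_n=\Delta\tau$, then $m_n\to m^*$ exponentially in $n$, at a rate that may depend on $H$ and $Z_0$. If $\eta_n=\delta_n$, the asymptotic rate in artificial time has a bound independent of $H$:

$$
\limsup_{n\to\infty}\frac1{t_n}\log\big(\Phi_R(m_n)-\Phi_R(m^*)\big)\le-\frac{2b(J-3)}{N+b(J-1)}.
$$

The theorem covers particles drawn independently from any distribution with a density. The limit may depend on the initial ensemble and on the masks.

We first compare the iteration with the flow $\phi_t$ of (7). Let $n_0=0$, and let $n_{k+1}$ be the first $n$ with $t_n-t_{n_k}\ge1$. Let $\Theta_k$ be the composition of the updates with $n_k\le n<n_{k+1}$. With $p_R$ the probability of the mask $R$, put

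$$
\epsilon_k=\delta_{n_k}+\max_R\ \max_{n_k\le n\le n_{k+1}}\Big|\sum_{j=n_k}^{n-1}\delta_j\big(\mathbf 1_{\{R_j=R\}}-p_R\big)\Big| .
$$

The constants $c$ and $K$ below may depend on the problem and change from line to line.

**Lemma 1 (Averaging).** Let $\Gamma\ge1$ and $\mathcal B=\{Z:\|G\|\le\Gamma\}$.

(a) The set $\mathcal B$ is invariant under every update and under the flow. Along the flow, $g=w^TGw$ satisfies, for each fixed unit vector $w$,

$$
\dot g\le g-(1+b/N)g^2. \tag{15}
$$

(b) There is a constant $K$, independent of $k$, $a$ and the masks, such that for $Z\in\mathcal B$,

$$
|\Theta_k(Z)-\phi_1(Z)|+\|\Theta_k'(Z)-\phi_1'(Z)\|\le K\epsilon_k,\qquad
\big|(\Theta_k(Z)-\phi_1(Z))_i\big|\le K\epsilon_k|z_i| . \tag{16}
$$

The intermediate iterates lie within $K\epsilon_k$ of $\phi_{t_n-t_{n_k}}(Z)$.

(c) There is $p>1$ such that $\epsilon_k=O(k^{-p})$ almost surely.

*Proof.* For (a), put $U=H^{1/2}Z$ and $A=H^{1/2}(C+SCS)H^{1/2}\succeq UU^T$. Moving the square root in (3) to the left gives

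$$
H^{1/2}\Psi_{\delta,R}(Z)=\big((1-\delta)I+\delta A\big)^{-1/2}U .
$$

The updated $G$ is therefore bounded above by

$$
U^T\big((1-\delta)I+\delta UU^T\big)^{-1}U=G\big((1-\delta)I+\delta G\big)^{-1}\preceq\Gamma I .
$$

Along the flow, with $y=Zw$,

$$
\dot g=g-w^TG^2w-b\sum_id_i(Hy)_i^2 .
$$

Here $w^TG^2w\ge g^2$. Also $y_i^2\le d_i$, so $g^2=\big(\sum_iy_i(Hy)_i\big)^2\le N\sum_id_i(Hy)_i^2$. This proves (15) and the invariance under the flow.

For (b), consider any recursion $\xi_{n+1}=\xi_n+\delta_nq_{R_n}(\xi_n)+O(\delta_n^2)$ with smooth fields $q_R$, and put $q=\sum_Rp_Rq_R$. Suppose that the recursion and the solution of $\dot\xi=q(\xi)$ started at $\xi_{n_k}$ stay in a fixed compact set during the block. Then

$$
\xi_n=\xi_{n_k}+\sum_{j=n_k}^{n-1}\delta_jq(\xi_j)+\sum_R\sum_{j=n_k}^{n-1}\delta_j\big(\mathbf 1_{\{R_j=R\}}-p_R\big)q_R(\xi_j)+O(\delta_{n_k}).
$$

Each sequence $q_R(\xi_j)$ is bounded and has total variation $O(1)$ on the block. Summation by parts bounds the double sum by $K\epsilon_k$. The differential equation satisfies the same identity without the double sum, so the discrete Gronwall inequality bounds the difference by $K\epsilon_k$. The block duration differs from one by at most $\delta_{n_k}$.

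Apply this argument to $Z$ together with two further variables: the Jacobian accumulated since the start of the block, and the row $z_i$ divided by its norm at the start of the block. By (6), both obey linear recursions with coefficients bounded on $\mathcal B$, so they stay bounded. Their averaged equations are solved by $\phi_t'(Z)$ and $\phi_t(Z)_i/|z_i|$. This gives (16). A zero row remains zero under both dynamics.

For (c), the bound $t_{n_k}\ge k$ gives $\delta_{n_k}=O(k^{-\alpha/(1-\alpha)})$. On block $k$ we have $\sum_j\delta_j^2\le2\delta_{n_k}$. By the maximal Azuma–Hoeffding inequality, the inner maximum in $\epsilon_k$ exceeds $k^{-p}$ with probability at most $2\exp(-k^{-2p}/(4\delta_{n_k}))$ for each of the finitely many masks. Since $\alpha>2/3$, we can choose $1<p<\alpha/(2-2\alpha)$ and apply the Borel–Cantelli lemma. ∎

*Proof of Theorem 2.* For (i), fix a mask sequence satisfying Lemma 1(c). We prove the claim for almost every $Z_0$. Fubini's theorem then gives the stated order of quantifiers.

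Each $\Psi_{\delta,R}$ is real analytic on $\mathbb R^{N\times r}$ and has derivative $(1-\delta)^{-1/2}I$ at the origin. Its Jacobian determinant therefore vanishes only on a null set, and preimages of null sets under $\Psi_{\delta,R}$ are null. In particular, for almost every $Z_0$, no row of any $Z_n$ vanishes. Take such a $Z_0$, put $\Gamma=\max\{1,\|G_0\|\}$, and write $X_k=Z_{n_k}$.

*Step 1: the iterates stay away from the boundary of $\mathcal D$.* Let $\psi$ be the time-one map of $\dot g=g-(1+b/N)g^2$. It is continuous and increasing, and $\psi(g)<g$ for $g>\bar g:=N/(N+b)$. Lemma 1 gives

$$
\|G(X_{k+1})\|\le\psi(\|G(X_k)\|)+o(1).
$$

Hence $\limsup_k\|G(X_k)\|\le\bar g$. For large $k$, the flow started at $X_k$ thus satisfies $I-G\succeq\beta I$, where $\beta=(1-\bar g)/2$. Along this flow,

$$
\frac d{dt}\log|z_i|=\frac12\Big(\frac{z_i(I-G)z_i^T}{|z_i|^2}-b\,z_i(HZ)_i^T\Big)\ge\frac12\big(\beta-K|z_i|\big),
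$$

and this derivative is bounded in absolute value. So there is $\zeta>0$ such that a row of norm at most $\zeta$ grows by a factor of at least $e^{\beta/4}$ in unit time. No row shrinks by more than a fixed factor.

By the row estimate in (16), for large $k$ the map $\Theta_k$ does not shrink a row of $X_k$ of norm at most $\zeta$, and it shrinks no row by more than a fixed factor. The row norms are therefore bounded below. For large $k$, all $X_k$ lie in one compact sublevel set $\mathcal K$ of $V$.

*Step 2: the iterates converge.* By (9), $\mathcal K$ is invariant under the flow. On $\mathcal K$, the norms $|f|$ and $|\nabla V|$ are comparable and $\dot V\le-c|f|^2$. Since $\frac d{dt}f=f'f$, the norm $|f|$ changes by a bounded factor in unit time.

Put $\gamma_k=|\nabla V(X_k)|$. A Taylor expansion at $\phi_1(X_k)$, together with (16), gives for large $k$

$$
\begin{aligned}
V(X_{k+1})&\le V(X_k)-2c\gamma_k^2+Kk^{-p}\gamma_k+Kk^{-2p}\le V(X_k)-c\gamma_k^2+K_1k^{-2p},\\
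|X_{k+1}-X_k|&\le K(\gamma_k+k^{-p}).
\end{aligned} \tag{17}
$$

Thus $V(X_k)$ tends to a limit $V_\infty$, and $\gamma_k\to0$.

The Łojasiewicz inequality [19] states that near any point $Z_*$, a real analytic function satisfies $|V-V(Z_*)|^\vartheta\le K|\nabla V|$ for some $\vartheta\in(0,1)$ and some $K$. Cover the compact set of accumulation points by finitely many such neighborhoods. Then $|V(X_k)-V_\infty|^\vartheta\le K\gamma_k$ for large $k$. We may increase $\vartheta<1$ until $\vartheta(2p-1)>1$. Define

$$
w_k=V(X_k)-V_\infty+2K_1\sum_{j\ge k}j^{-2p},\qquad \ell_k=k^{-\vartheta(2p-1)} .
$$

For large $k$, the sequence $w_k$ decreases strictly to zero, with $w_k-w_{k+1}\ge c\gamma_k^2$ and $w_k^\vartheta\le K(\gamma_k+\ell_k)$. By concavity,

$$
w_k^{1-\vartheta}-w_{k+1}^{1-\vartheta}\ge c\,\frac{\gamma_k^2}{\gamma_k+\ell_k}\ge c(\gamma_k-\ell_k).
$$

Since $\sum_k\ell_k<\infty$, we get $\sum_k\gamma_k<\infty$. By (17), $X_k$ converges to a critical point $Z_\infty$. This point is fixed by the flow, so Lemma 1(b) gives $Z_n\to Z_\infty$.

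*Step 3: saddles attract only a null set.* Let $Z_*$ be a critical point at which $\nabla^2V$ has a negative eigenvalue. By (9), $f'(Z_*)$ is self-adjoint in the inner product

$$
\langle E,E'\rangle=\operatorname{tr}\big(E^TD^{-1}E'(I-G)^{-1}\big),
$$

with $D$ and $G$ evaluated at $Z_*$, and it has a positive eigenvalue. We use this inner product throughout the step. Let $\mathcal U$ be the sum of the eigenspaces with positive eigenvalues. The map $\phi_1'(Z_*)=e^{f'(Z_*)}$ expands $\mathcal U$ by a factor of at least $1+3\chi$ for some $\chi>0$, and it does not expand $\mathcal U^\perp$.

Choose a closed ball $B\subset\mathcal D$ about $Z_*$ on which $\|\phi_1'-\phi_1'(Z_*)\|\le\chi/4$. By (16), $\|\Theta_k'-\phi_1'(Z_*)\|\le\chi/2$ on $B$ for all large $k$.

Consider two orbits that stay in $B$ from such a block onward. Write their difference as $e+e_\perp$, with $e\in\mathcal U$ and $e_\perp\in\mathcal U^\perp$. If $|e_\perp|\le|e|$, then one block later the components satisfy

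$$
|e^{+}|\ge(1+2\chi)|e|,\qquad |e_\perp^{+}|\le(1+\chi)|e| .
$$

The condition $|e_\perp|\le|e|$ therefore persists, and $|e|$ grows geometrically unless it is zero. Since $B$ is bounded, it must be zero.

Hence the closed set of points whose orbit from block $k$ stays in $B$ meets each translate of $\mathcal U$ at most once. It is null by Fubini's theorem, and so is its preimage at time zero. The interiors of countably many such balls cover all these saddles. Taking the union over the balls and over $k$ proves (i).

For (ii), apply Theorem 1 to $Z_\infty$.

For (iii), put $h_n=H^{1/2}(m_n-m^*)$, so that $\Phi_R(m_n)-\Phi_R(m^*)=\frac12|h_n|^2$. By the Woodbury identity, (4) becomes

$$
h_{n+1}=\Big(I+\frac{\eta_n}{1-\delta_n}A_n\Big)^{-1}h_n,\qquad A_n=H^{1/2}(C_n+S_nC_nS_n)H^{1/2}.
$$

Lemma 1(a) gives $0\preceq A_n\preceq KI$ with $K$ independent of the masks. We may assume $h_0\ne0$. Define

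$$
c_n=\frac{2\eta_n}{1+2K\eta_n},\qquad \xi_n=\frac{h_n^TA_nh_n}{|h_n|^2}\in[0,K].
$$

Since $(1+\eta_ns)^{-2}\le1-c_ns$ for $0\le s\le K$, we have $|h_{n+1}|^2\le e^{-c_n\xi_n}|h_n|^2$.

The conditional mean of $\xi_n$ given the earlier masks is at least $\lambda_{\min}\big(H^{1/2}(C_n+bD_n)H^{1/2}\big)$. With $\bar\tau=(N+br)/(r-2)>b$, part (ii) gives $\Sigma\preceq(\bar\tau/b)(C_\infty+bD_\infty)$. So this eigenvalue converges to a limit of at least $b/\bar\tau$.

For both choices of $\eta_n$, we have $\sum_nc_n=\infty$ and $\sum_nc_n^2/(c_0+\dots+c_n)^2<\infty$. The martingale strong law yields

$$
\limsup_{n\to\infty}\frac{\log|h_n|^2}{c_0+\dots+c_{n-1}}\le-\frac b{\bar\tau}.
$$

The denominator is a positive multiple of $n$ when $\eta_n=\Delta\tau$, and it is asymptotic to $2t_n$ when $\eta_n=\delta_n$. ∎

## 5 Sharpness Examples

Three examples show that the subspace must move, that the constant is nearly optimal, and that four particles are needed. Any $H\succ0$ is realized by $F=H^{1/2}$ and $\Sigma_\nu=I$.

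### 5.1 A fixed subspace

Let $r<N$, fix $Q\in\mathbb R^{N\times r}$ with orthonormal columns, and let $v$ be a unit vector outside its range. For $\kappa>1$, take $H=I-(1-\kappa^{-1})vv^T$. Then $Q^THQ\succeq(1-|Q^Tv|^2)I$, so

$$
\operatorname{tr}C_Q\le\frac r{1-|Q^Tv|^2},\qquad \operatorname{tr}\Sigma\ge\kappa .
$$

Thus the projected-dropout limit (2) satisfies no enclosure with a constant independent of $H$.

### 5.2 The optimal constant

**Proposition 1.** Let $\Sigma=I$ and $1\le r<N$. If $C\succeq0$ has rank at most $r$ and $C\preceq\Sigma\preceq C+\tau\operatorname{diag}(C)$, then $\tau\ge N/r$.

*Proof.* Let $P$ be an orthogonal projection of rank $r$ whose range contains that of $C$. Then $C\preceq P$, and clearly $\tau>0$. Taking the trace of the upper bound against $I-P$ gives

$$
N-r\le\tau\sum_iC_{ii}(1-P_{ii})\le\tau\sum_iP_{ii}(1-P_{ii})\le\tau\Big(r-\frac{r^2}N\Big).
$$

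Dividing by $N-r$ proves the claim. ∎

The constant in Theorem 2 exceeds this lower bound by the factor $(1+br/N)\,r/(r-2)$. For fixed $b$, this factor tends to one as $r\to\infty$ with $r/N\to0$.

### 5.3 Two or three particles

**Proposition 2.** Let $J\in\{2,3\}$, $N\ge5$ and $\kappa>1$, and fix $\lambda$, $\omega$ and $\alpha$. There exist $H\succ0$ with $\operatorname{tr}\Sigma\ge\kappa$ and a nonempty open set of initial ensembles with the following property. If the offset $a$ in (5) is large enough, then for almost every ensemble in this set, $\operatorname{tr}C_\infty\le N$ with probability at least $1/2$.

On this event, any enclosure needs $1+\tau\ge\kappa/N$.

*Proof.* We construct a local minimizer $Z_*$ of $V$, nondegenerate modulo rotations, with $|Z_*|^2<N$. Let $o=\mathbf 1/\sqrt N$.

For $r=1$, take $H=I-(1-\kappa^{-1})oo^T$. On the part of $\mathcal D$ in any open orthant, $V$ has positive definite Hessian and attains a minimum. Choose an orthant with mixed signs. There $(o^TZ)^2\le(1-1/N)|Z|^2$, so $1>Z^THZ\ge|Z|^2/N$.

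For $r=2$, we adapt the twisted states of oscillators on a circle. Let $\varphi_j=2\pi j/N$, and let $U\in\mathbb R^{N\times2}$ have rows $\sqrt{2/N}\,(\cos\varphi_j,\sin\varphi_j)$. Put $\Pi=I-oo^T-UU^T$ and

$$
H=\kappa^{-1}oo^T+UU^T+\Lambda\Pi,\qquad Z_*=\sqrt g\,U,\qquad g=\frac N{N+2b},
$$

with $\Lambda>0$ to be chosen. Then $G=gI$, $D=(2g/N)I$ and $b/(1-g)=N/(2g)$. Hence $Z_*$ is critical, and $|Z_*|^2<2$.

Identify rows with complex numbers, so that $z_j=\sqrt{2g/N}\,e^{\mathrm i\varphi_j}$. For a perturbation $E$ with rows $E_j$, the quadratic term of $V(Z_*+E)$ is

$$
q(E)=\frac N{2g}\operatorname{tr}(E^THE)+\frac b{2(1-g)^2}\big|Z_*^TE+E^TZ_*\big|^2+\operatorname{Re}\sum_j\Big(\frac{E_j}{z_j}\Big)^2 .
$$

If $\Pi E=0$, then $E_j=\sqrt{2/N}\,(c_1e^{\mathrm i\varphi_j}+c_0+c_{-1}e^{-\mathrm i\varphi_j})$ with complex coefficients. Since $N\ge5$, the last sum equals $Nc_1^2/g$. Therefore

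$$
q(E)\ge\frac Ng\Big(2(\operatorname{Re}c_1)^2+\frac{|c_0|^2}\kappa+|c_{-1}|^2\Big).
$$

The missing direction $\operatorname{Im}c_1$ is the rotation of $Z_*$. The form $q$ depends on $\Lambda$ only through the term $\frac{N\Lambda}{2g}|\Pi E|^2$. For large $\Lambda$, it is thus positive definite on the orthogonal complement of the rotation direction.

In both cases, let $\mathcal O=\{Z_*O:O^TO=I\}$. For small $\gamma>0$, the part $\mathcal N$ of $\{V\le V(Z_*)+\gamma\}$ near $\mathcal O$ is a compact neighborhood of $\mathcal O$. It contains no other critical points, and $|Z|^2\le N$ on it. By (9), $\phi_1$ maps $\mathcal N$ into its interior. By (16), every $\Theta_k$ maps $\mathcal N$ into itself if $\sup_k\epsilon_k$ is small enough.

As $a\to\infty$, we have $\sum_n\delta_n^2\to0$, so Kolmogorov's maximal inequality gives $\sup_k\epsilon_k\to0$ in probability. Starting in the interior of $\mathcal N$ and applying Theorem 2(i) finishes the proof. ∎

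## 6 Conclusion

Letting dropout act on the anomalies changes what an inflated ensemble says about the posterior. For linear problems with positive definite Hessian, steps as in (5) and almost every initialization, four particles suffice to enclose the posterior covariance in the limit. The constant is independent of conditioning and, for fixed $b$, asymptotically optimal when $1\ll J\ll N$.

We have not bounded the number of iterations needed to approach this limit, and that number may depend on conditioning. Finite-time bounds, constant anomaly steps and nonlinear forward maps remain open.
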